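\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[The critical signal rate in Poisson control]{Dimension-free bounds on the critical signal rate in two-sided Poisson control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a multidimensional diffusion that can be pushed both ways along one fixed direction, but only when an independent Poisson process of rate $\lambda$ jumps. The drift is linear up to a bounded term, its linear part is stabilizable, and the volatility is bounded and uniformly non-degenerate. In dimension one, every positive rate suffices to keep the state bounded in probability. We show that this fails as soon as the drift matrix has two eigenvalues with positive real part, and we then locate the critical rate up to an absolute factor. Let $h$ be the sum of the positive real parts. If $\lambda<h/4$, the state escapes to infinity exponentially fast, almost surely and under every policy. If $\lambda>2h$, a linear policy keeps it bounded in mean square. The constant $2$ is optimal even for boundedness in probability, and $1/4$ cannot be replaced by any number above $1/2$. We conclude with explicit planar examples.

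\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 93E15, 60J60}
\end{abstract}

\maketitle

\section{Introduction}

In two-sided singular control a diffusion may be pushed up and down at any time, at a proportional cost. For one-dimensional diffusions the optimal policy is typically reflection at two thresholds \cite{Matomaki}. In Poisson control the pushes are permitted only at the arrivals of an independent Poisson process, whose rate $\lambda$ measures liquidity or the availability of information \cite{RogersZane,Wang}.

The one-dimensional theory of Poisson control is well developed. Wang \cite{Wang} treated Brownian motion, and Lempa \cite{Lempa} treated one-sided control of general diffusions. Saarinen \cite{Saarinen} gave sufficient conditions for a two-threshold solution of the two-sided problem, and showed that the thresholds tend to those of the singular problem as $\lambda\to\infty$. Ergodic versions are solved in \cite{LempaSaarinen,FLRS}. Impulse control with signals on general state spaces is studied in \cite{MR17,MR18}, in the ergodic case under ergodicity assumptions on the uncontrolled process. With two-sided control in one dimension, any positive rate is enough to keep the process from escaping, because one intervention can undo everything that has happened since the previous one.

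We ask whether this remains true when the diffusion has several coordinates and the control still acts along a single direction $b$. Suppose that the drift is $Ax$ plus a bounded term, that $(A,b)$ is stabilizable, and that the volatility is bounded and uniformly non-degenerate. Singular control can then keep the state bounded in mean square. So can control at equally spaced dates, for all but countably many spacings. Poisson control behaves differently. If at least two of the eigenvalues $a_i$ of $A$ have positive real part, the critical rate $\lambda_c$ for keeping the state bounded in probability on average satisfies
\begin{equation}\label{Eq:Main}
\tfrac14\, h\le\lambda_c\le 2h,\qquad h=\sum_i(\re a_i)^+ .
\end{equation}
Moreover, for $\lambda<h/4$ the state grows exponentially with probability one, although the controller observes it perfectly and may use pushes of any size. The constants do not depend on the dimension, on the imaginary parts of the eigenvalues or on the geometry of the eigenvectors. We also prove that the supremum of $\lambda_c/h$ over this class of systems is exactly $2$, and that the infimum lies in $[1/4,1/2]$. We do not determine the infimum.

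The main contribution is the lower bound. Thresholds caused by random actuation are familiar in control theory, but for vector systems they usually concern second moments \cite{Athans,Elia,Schenato,Arya}. Our upper bound is the continuous-time counterpart of the single-input result in \cite{Elia,Schenato}, and it rests on a classical Riccati identity, see \cite{Braslavsky}. A divergent moment, however, can be caused by rare paths alone. Indeed, a controllable system in discrete time with independent packet losses has no pathwise threshold, since a run of successful steps eventually lets a dead-beat controller erase the past. Positive results on almost sure stabilization are also known when the control acts throughout random time intervals \cite{ColoniusMazanti}.

The closest pathwise results that we know of are scalar. They are the control capacity of Ranade and Sahai \cite{RanadeSahai}, the result of \cite{DPRZ} on multiplicative observation noise, and the result of \cite{KFR} on timing channels. The quantity $h$ is the continuous-time form of the entropy in data-rate theorems \cite{NairEvans}. There the obstruction is a lack of information about the state. Here it comes from not knowing when the next signal will arrive.

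Section 2 describes the model, and Section 3 collects estimates for the linear flow. The main theorem is stated and proved in Section 4. Section 5 shows that the upper bound is approached in high dimensions, and Section 6 treats planar diffusions.

\section{Underlying dynamics and problem setting}

Let $(\Omega,\F,\{\F_t\}_{t\ge0},\PP)$ satisfy the usual conditions and carry an $n$-dimensional $\{\F_t\}$-Wiener process $W$ and an independent $\{\F_t\}$-Poisson process $N$ of rate $\lambda>0$. The filtration may contain additional randomness. The arrival times of $N$ are $T_1<T_2<\dots$, and $T_0=0$.

A \emph{policy} is a sequence of real random variables $\eta_k$, $k\ge1$, where $\eta_k$ is $\F_{T_k}$-measurable. No integrability is required. The cumulative upward and downward controls are $\zeta^u_t=\sum_{T_k\le t}\eta_k^+$ and $\zeta^d_t=\sum_{T_k\le t}\eta_k^-$. For a fixed non-zero $b\in\R^n$, the controlled process solves
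\begin{equation*}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+b\,(d\zeta^u_t-d\zeta^d_t),\qquad X_0=x\in\R^n .
\end{equation*}

\begin{assumption}\label{Ass}
The coefficients $\mu$ and $\sigma$ are Lipschitz continuous, and:
\begin{enumerate}[(i)]
\item $\mu(x)-Ax$ is bounded for some real $n\times n$ matrix $A$;
\item $\sigma$ is bounded and $\sigma\sigma^\top$ is uniformly positive definite;
\item $(A,b)$ is stabilizable, that is, $\ell b\ne0$ for every complex left eigenvector $\ell$ of $A$ whose eigenvalue has non-negative real part.
\end{enumerate}
\end{assumption}

Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Eigenvalues are always counted with algebraic multiplicity. For $\rho\ge0$ we write
\begin{equation*}
h(\rho)=\sum_{i=1}^n(\re a_i-\rho)^+,\qquad h=h(0).
\end{equation*}
Given a measurable running loss $L\ge0$ and unit costs $\gamma_u,\gamma_d\ge0$, the cost accumulated by time $t$ is
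\begin{equation*}
J_t=\int_0^tL(X_u)\,du+\gamma_u\zeta^u_t+\gamma_d\zeta^d_t .
\end{equation*}
The discounted problem is to minimize $\E\int_0^\infty e^{-rt}dJ_t$, where $r>0$. The ergodic problem is to minimize $\limsup_{t\to\infty}\E J_t/t$.

We call a policy \emph{stabilizing} if $X$ is bounded in probability on average, that is,
\begin{equation}\label{Eq:Stab}
\lim_{M\to\infty}\limsup_{t\to\infty}\frac1t\int_0^t\PP(|X_u|>M)\,du=0 .
\end{equation}
If $L$ tends to infinity, however slowly, then every policy with finite ergodic cost is stabilizing. The \emph{critical rate} $\lambda_c$ is the infimum of the rates for which a stabilizing policy exists from every initial state, on some filtered space as above.

\begin{remark}\label{Rem:Thinning}
Let $N'$ be a simple point process with a predictable intensity $\lambda_t\le\lambda$. Enlarge the space by an independent Poisson random measure on $\R_+\times[0,\lambda]$ with Lebesgue intensity, and add to $N'$ the times of those points $(t,u)$ for which $u>\lambda_t$. The resulting process has compensator $\lambda t$. It is therefore a Poisson process in the enlarged filtration, independent of $W$ \cite[Section II.6]{IW}, and a policy may ignore the added signals. Hence any almost sure statement about all policies at rate $\lambda$ also holds for the signal process $N'$. This covers smaller constant rates, state-dependent rates and rates chosen by the controller.
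\end{remark}

\begin{remark}
If $n=1$, resetting the state to zero at every signal makes $X$ regenerative, so $\lambda_c=0$. In any dimension, Assumption \ref{Ass}(iii) provides a continuously acting linear feedback that keeps $\E|X_t|^2$ bounded. The same can be achieved with signals at the times $\Delta,2\Delta,\dots$, provided that $a_i\ne a_j$ implies $e^{a_i\Delta}\ne e^{a_j\Delta}$. Indeed, $A$ and $e^{A\Delta}$ then have the same left eigenvectors, so the sampled system is stabilizable. This condition excludes only countably many $\Delta$.
\end{remark}

\section{Auxiliary results}

From now on $T$ denotes an exponential random variable of rate $\lambda$, independent of everything else. The letters $c$ and $C$ denote positive constants that may change from line to line.

A \emph{factor} of a pair $(A,b)$ is a pair $(\hat A,\hat b)$ on a real vector space $E$, together with a linear map $\Pi$ onto $E$ such that $\Pi A=\hat A\Pi$ and $\Pi b=\hat b$. We call a pair \emph{expanding} if its dimension is at least two, all its eigenvalues have positive real part, and it is controllable, meaning that no left eigenvector annihilates the control direction. Given a norm $\|\cdot\|$ on the state space of a pair $(A,b)$, we write
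\begin{equation*}
d(y)=\min_{\eta\in\R}\|y+\eta b\| .
\end{equation*}
This is the smallest norm that one intervention can produce from $y$. For an expanding pair $\|e^{-At}\|$ decays exponentially. In particular,
\begin{equation}\label{Eq:NoDecay}
\|e^{At}y\|\ge c\|y\|,\qquad t\ge0 .
\end{equation}

The first lemma is qualitative. Its constant depends on the system and does not enter \eqref{Eq:Main}.

\begin{lemma}\label{Lem:SmallBall}
Let $(A,b)$ be expanding, and fix a norm and a rate $\lambda$. There is a constant $C$ such that $\PP(d(e^{AT}y)<\varepsilon\|y\|)\le C\varepsilon$ for all $y\ne0$ and $\varepsilon>0$.
\end{lemma}

\begin{proof}
We may use the Euclidean norm, so that $d(y)=|Qy|$, where $Q$ is the orthogonal projection onto $b^\perp$. Since the pair is controllable and of dimension at least two, $b$ is not an eigenvector. Hence $\max(|Qy|,|QAy|)\ge2c_0$ for all unit vectors $y$ and some $c_0>0$. Choose $t_0>0$ such that $\max(1,\|A\|)\,\|e^{At}-I\|\le c_0$ on $[0,t_0]$.

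Let $|y|=1$. If $|Qy|\ge2c_0$, then $|Qe^{At}y|\ge c_0$ on $[0,t_0]$. Otherwise the component of $Qe^{At}y$ in the direction of $QAy$ has derivative at least $c_0$ on $[0,t_0]$. In both cases the set $\{t\in[0,t_0]:|Qe^{At}y|<\varepsilon\}$ has measure at most $C\varepsilon$. By \eqref{Eq:NoDecay} the same holds on every interval $[jt_0,(j+1)t_0]$, with a constant independent of $j$. Summing with the weights $\lambda e^{-\lambda jt_0}$ proves the claim.
\end{proof}

The next lemma will deal with systems that have one dominant eigenvalue.

\begin{lemma}\label{Lem:TwoExp}
Let $\lambda\le\delta/2$, and let $v,w\ge0$ with $v+w>0$. Then
\begin{equation*}
\E\log|v-we^{\delta T}|\ge\log(v+w).
\end{equation*}
\end{lemma}

\begin{proof}
The case $v=0$ is clear, so let $v=1$ and $w=z^2$ with $z\ge0$. Suppose first that $\lambda=\delta/2$. Then $e^{-\delta T/2}$ is uniform on $(0,1)$, and the expectation equals
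\begin{equation*}
\int_0^1\log\Big|1-\frac{z^2}{u^2}\Big|\,du=(1+z)\log(1+z)+(1-z)\log|1-z| .
\end{equation*}
For $z\le1$ this is $\sum_{k\ge1}z^{2k}/(k(2k-1))\ge z^2$. For $z>1$ it is
\begin{equation*}
2\log(1+z)+(z-1)\log\frac{z+1}{z-1}\ge2\log(1+z).
\end{equation*}
Both bounds are at least $\log(1+z^2)$.

If $\lambda<\delta/2$, then $T$ is a geometric sum of exponential variables of rate $\delta/2$. Thus it has the law of $T'+T''$, where $T'$ is exponential of rate $\delta/2$ and $T''\ge0$ is independent of $T'$. Condition on $T''$ and apply the first case with $we^{\delta T''}$ in place of $w$.
\end{proof}

For the remaining systems we use the classical input-normal coordinates.

\begin{lemma}\label{Lem:Normal}
Let $(A,b)$ be expanding with $\tr A=1$. After rescaling $b$, there is an inner product for which $|b|=1$ and $\langle Ax,x\rangle=\langle b,x\rangle^2$ for all $x$.
\end{lemma}

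\begin{proof}
By controllability, $G=\int_0^\infty e^{-At}bb^\top e^{-A^\top t}dt$ is positive definite, and it satisfies $AG+GA^\top=bb^\top$. With $\langle x,y\rangle=x^\top G^{-1}y$ this gives $2\langle Ax,x\rangle=\langle b,x\rangle^2$. Summing over an orthonormal basis yields $|b|^2=2$. Now replace $b$ by $b/\sqrt2$.
\end{proof}

For the rest of this section we work in the setting of Lemma \ref{Lem:Normal}. Write $x_t=e^{At}x$, and in particular $b_t=e^{At}b$. For non-zero $x$ and $y$, let
\begin{equation*}
s(x,y)=\frac{|x\wedge y|}{|x|\,|y|},\qquad s(x)=s(x,b)=\frac{d(x)}{|x|}.
\end{equation*}
Thus $s(x,y)$ is the sine of the angle between two lines. It is a metric on the set of lines, being the operator norm of the difference of the two orthogonal projections. Lemma \ref{Lem:Normal} gives
\begin{equation}\label{Eq:Radial}
\frac{d}{dt}\log|x_t|=1-s(x_t)^2 .
\end{equation}
Let $x$ and $y$ be linearly independent, and let $e_1,e_2$ be an orthonormal basis of the plane spanned by $x_t$ and $y_t$. The derivative of $\log|x_t\wedge y_t|$ is $\langle Ae_1,e_1\rangle+\langle Ae_2,e_2\rangle\le|b|^2=1$. Consequently
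\begin{equation}\label{Eq:Angular}
\frac{d}{dt}\log s(x_t,y_t)\le s(x_t)^2+s(y_t)^2-1 .
\end{equation}

A signal is very useful to the controller only if it arrives while $s(x_t)$ is small. The following lemma bounds the proportion of such times, with constants that are the same for all systems. Its last part uses translates of a level set, in the spirit of Hal\'asz's method for concentration functions \cite{Halasz}.

\begin{lemma}\label{Lem:LevelSets}
In the setting of Lemma \ref{Lem:Normal}, suppose that $A$ has no real eigenvalue larger than $3/4$. Let $\tau=\inf\{t\ge0:s(b_t)=1/4\}$. Then:
\begin{enumerate}[(i)]
\item if $s(x)\le1/2$, then $s(x_t,b_t)\le e^{-3t/8}s(x)$ for $0\le t\le\tau$;
\item $0<\tau<2$;
\item for every $x\ne0$, every interval $I$ of length $\tau$ and every $\varepsilon>0$, the set $S=\{t\in I:s(x_t)<\varepsilon\}$ has Lebesgue measure at most $16\varepsilon\tau$.
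\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $s(x)>0$. At any time $t\le\tau$ with $s(x_t,b_t)\le1/2$ we have $s(b_t)\le1/4$, and hence $s(x_t)\le3/4$. By \eqref{Eq:Angular}, the derivative of $\log s(x_t,b_t)$ at such a time is at most $9/16+1/16-1=-3/8$. Thus $s(x_t,b_t)$ cannot rise above $1/2$ before time $\tau$, and the estimate follows.

(ii) Clearly $\tau>0$. Suppose that $\tau\ge2$, and let $\mathcal B$ be the compact set of lines with $s(x)\le1/2$. By (i), for $x\in\mathcal B$ and $t\le2$,
\begin{equation*}
s(x_t)\le g(t):=\tfrac14+\tfrac12e^{-3t/8}.
\end{equation*}
Since $e^{3/4}>2$, we have $g(2)<1/2$, so $e^{2A}$ maps $\mathcal B$ into its interior. As $g^2$ is convex,
\begin{equation*}
\int_0^2g(t)^2dt\le g(0)^2+g(2)^2<\frac{13}{16}.
\end{equation*}
Integrating \eqref{Eq:Angular} now gives $s(e^{2A}x,e^{2A}y)\le e^{-3/8}s(x,y)$ on $\mathcal B$. Hence $e^{2A}$ fixes exactly one line in $\mathcal B$. It is spanned by a unit vector $v$ with $s(v)<1/2$.

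For small $t$ the line through $e^{At}v$ lies in $\mathcal B$ and is also fixed by $e^{2A}$, so it is the same line. Therefore $v$ is an eigenvector of $A$. Its eigenvalue is $\langle Av,v\rangle=1-s(v)^2>3/4$, a contradiction.

(iii) We may assume that $\varepsilon\le1/16$. For each integer $j$ with $0\le j\le1/(8\varepsilon)$, choose $u_j\in[0,\tau]$ with $s(b_{u_j})=2j\varepsilon$. If $t\in S$, the triangle inequality and part (i), applied to $x_t$, give
\begin{equation*}
|s(x_{t+u_j})-2j\varepsilon|\le s(x_{t+u_j},b_{u_j})\le s(x_t)<\varepsilon .
\end{equation*}
The translates $S+u_j$ are therefore pairwise disjoint. There are more than $1/(8\varepsilon)$ of them, and they all lie in an interval of length $2\tau$.
\end{proof}

\section{The critical rate}

The following is our main result. The parameter $\rho$ allows us to treat growth rates and discounting together with stability.

\begin{theorem}\label{Thm:Main}
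Let Assumption \ref{Ass} hold and let $\rho\ge0$.
\begin{enumerate}[(i)]
\item Suppose that at least two eigenvalues of $A$ have real part larger than $\rho$, and that $\lambda<h(\rho)/4$. Then there is $\rho'>\rho$ such that, for every initial state and every policy,
\begin{equation*}
\liminf_{t\to\infty}\frac1t\log|X_t|\ge\rho'\quad\text{almost surely.}
\end{equation*}
\item Suppose that $\lambda>2h(\rho)$. Then there is a row vector $K$ such that the policy $\eta_k=-KX_{T_k-}$ gives $\E|X_t|^2\le C(1+|x|^2)e^{2\rho t}$ for all $x$ and $t\ge0$.
\end{enumerate}
In particular, if at least two eigenvalues have positive real part, then $h/4\le\lambda_c\le2h$.
\end{theorem}

\subsection{The associated logarithmic inequality}

Far from the origin, the noise and the bounded part of the drift should be negligible. Without them, a factor $(\hat A,\hat b)$ started at $y$ reaches $e^{\hat AT}y$ at the next signal, and the controller can reduce the norm at best to $d(e^{\hat AT}y)$. We therefore look for an expanding factor, a norm and a constant $\beta$ such that
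\begin{equation}\label{Eq:Key}
\E\log d(e^{\hat AT}y)\ge\log\|y\|+\beta\qquad\text{for all }y\ne0 .
\end{equation}
We first construct such a norm. We then verify that \eqref{Eq:Key} with $\beta>0$ forces the controlled diffusion to escape.

\subsection{Existence}

\begin{proposition}\label{Prop:Existence}
Let $(A,b)$ be expanding and let $\lambda\le\frac14\tr A$. Then $(A,b)$ has an expanding factor with a norm for which \eqref{Eq:Key} holds with $\beta=0$.
\end{proposition}

\begin{proof}
Dividing $A$ and $\lambda$ by $\tr A$ does not change the law of $AT$. We may thus assume that $\tr A=1$ and $\lambda\le1/4$.

\emph{Case 1: $A$ has a real eigenvalue $a>3/4$.} Let $a'$ be another eigenvalue. Then $0<\re a'<1/4$, so $\delta=a-\re a'>2\lambda$. By controllability we can normalize the corresponding left eigenvectors so that $\ell b=\ell'b=1$. The map $\Pi x=(\ell x,\ell'x)$ is onto $\R\times\R$ if $a'$ is real, and onto $\R\times\mathbb C$ otherwise. It defines an expanding factor with $\hat A=\operatorname{diag}(a,a')$ and $\hat b=(1,1)$.

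For the norm $\|(y,y')\|=|y|+|y'|$ we have $d(y,y')\ge|y-y'|$. Hence
\begin{equation*}
d\big(e^{\hat At}(y,y')\big)\ge e^{t\re a'}\,\big|\,|y'|-|y|e^{\delta t}\big|\ge\big|\,|y'|-|y|e^{\delta t}\big| ,
\end{equation*}
and Lemma \ref{Lem:TwoExp} gives \eqref{Eq:Key}.

\emph{Case 2: there is no such eigenvalue.} We use the pair $(A,b)$ itself, with the norm of Lemma \ref{Lem:Normal}. Fix $x\ne0$ and write $s_t=s(x_t)$. Since $d(x_t)=s_t|x_t|$, equation \eqref{Eq:Radial} gives
\begin{equation}\label{Eq:Balance}
\E\log\frac{d(x_T)}{|x|}=\int_0^\infty e^{-\lambda t}\big(1-s_t^2+\lambda\log s_t\big)\,dt\ge\int_0^\infty e^{-\lambda t}H(s_t)\,dt,
\end{equation}
where $H(s)=1-s^2+\frac14\log s$. The function $H$ is concave, with $H(1)=0$ and $H(1/16)>0$. Thus $H\ge0$ on $[1/16,1]$. Also, $H$ is increasing on $(0,5/16]$, because $(5/16)^2<1/8$.

Let $\tau$ be as in Lemma \ref{Lem:LevelSets}. Let $t_1$ be the first time $t\ge0$ with $s_t\le1/16$, and let $t_{j+1}$ be the first such time with $t\ge t_j+\tau$. This sequence may be finite or empty. Outside the intervals $[t_j,t_j+\tau]$ the last integrand in \eqref{Eq:Balance} is non-negative. It remains to show that each of these intervals contributes a non-negative amount.

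By Lemma \ref{Lem:LevelSets}(i), $s_{t_j+u}\le1/4+1/16=5/16$ for $0\le u\le\tau$. By part (iii) of the same lemma, and because $e^{-\lambda u}$ is decreasing,
\begin{equation*}
\int_0^\tau e^{-\lambda u}\mathbf 1_{\{s_{t_j+u}<\varepsilon\}}\,du\le\int_0^\tau e^{-\lambda u}\mathbf 1_{\{u/(16\tau)<\varepsilon\}}\,du,\qquad\varepsilon>0 .
\end{equation*}
So under the measure $e^{-\lambda u}du$ on $[0,\tau]$, the function $s_{t_j+u}$ is stochastically larger than $u/(16\tau)$. Both take values in the range where $H$ is increasing. With $\theta=\lambda\tau\le1/2$ we obtain
\begin{equation*}
\int_0^\tau e^{-\lambda u}H(s_{t_j+u})\,du\ge\tau\int_0^1e^{-\theta v}H(v/16)\,dv .
\end{equation*}
For $0<v\le1$,
\begin{equation*}
H(v/16)\ge1-\log2-\tfrac1{256}+\tfrac14\log v\ge\tfrac3{10}+\tfrac14\log v .
\end{equation*}
We use $1-z\le e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\int_0^1v^k\log v\,dv=-(k+1)^{-2}$. This gives
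\begin{equation*}
\int_0^1e^{-\theta v}H(v/16)\,dv\ge\frac3{10}\Big(1-\frac\theta2\Big)-\frac14\Big(1-\frac\theta4+\frac{\theta^2}{18}\Big)=\frac1{20}-\frac{7\theta}{80}-\frac{\theta^2}{72}\ge\frac1{360}.
\end{equation*}
Hence the right-hand side of \eqref{Eq:Balance} is non-negative.
\end{proof}

\subsection{Verification}

The next proof is a Foster--Lyapunov argument for transience, as in \cite{MeynTweedie}, made uniform over all policies.

\begin{proposition}\label{Prop:Verification}
Let Assumption \ref{Ass} hold. Suppose that an expanding factor $(\hat A,\hat b)$ of $(A,b)$ satisfies \eqref{Eq:Key} for some norm and some $\beta>0$. Then, for every initial state and every policy, $\liminf_{t\to\infty}t^{-1}\log|X_t|\ge\lambda\beta$ almost surely.
\end{proposition}

\begin{proof}
Let $X^x$ be the uncontrolled diffusion started at $x$, and let $y=\Pi x$. Then
\begin{equation}\label{Eq:Variation}
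\begin{aligned}
\Pi X^x_t&=e^{\hat At}(y+\xi_t),\\
\xi_t&=\int_0^te^{-\hat Au}\,\Pi\big[(\mu(X^x_u)-AX^x_u)\,du+\sigma(X^x_u)\,dW_u\big].
\end{aligned}
\end{equation}
By Doob's inequality, $\xi^*=\sup_t\|\xi_t\|$ satisfies $\E(\xi^*)^2\le C$, uniformly in $x$. Set $Z^x=d(\Pi X^x_T)$.

For the controlled process, put $Y_k=\Pi X_{T_k}$. Whatever the policy,
\begin{equation*}
\|Y_{k+1}\|\ge d(\Pi X_{T_{k+1}-}).
\end{equation*}
By the strong Markov property of $(W,N)$, the conditional law of the right-hand side given $\F_{T_k}$ is the law of $Z^x$ at $x=X_{T_k}$. Fix $0<\beta_1<\beta_2<\beta$.

\emph{Step 1: a bound for large states.} For $y\ne0$ let $D=\log\big(d(e^{\hat AT}y)/\|y\|\big)$. Lemma \ref{Lem:SmallBall} and the bound $D\le\|\hat A\|T$ show that $\E e^{q_0|D|}\le C$ for some $q_0>0$, uniformly in $y$. Since $\E D\ge\beta$, Taylor's formula gives, for all small $q>0$,
\begin{equation*}
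\E e^{-qD}\le1-q\beta+Cq^2\le e^{-q\beta_2}.
\end{equation*}

Let $M=\|y\|>1$, and consider the event on which
\begin{equation*}
\xi^*\le M^{1/4},\qquad\|e^{\hat AT}\|\le M^{1/4},\qquad e^D\ge M^{-1/4}.
\end{equation*}
Its complement has probability at most $CM^{-q_1}$, where $q_1=\frac14\min(1,\lambda/\|\hat A\|)$. On the event itself,
\begin{equation*}
Z^x\ge Me^D-M^{1/2}\ge(1-M^{-1/4})Me^D .
\end{equation*}
Fix a small $q<q_1$ and let $\phi(z)=\min(1,z^{-q})$. There is $M_0>1$ such that, for $M\ge M_0$,
\begin{equation}\label{Eq:Drift}
\E\phi(Z^x)\le\big[(1-M^{-1/4})^{-q}e^{-q\beta_2}+CM^{q-q_1}\big]M^{-q}\le e^{-q\beta_1}\phi(M).
\end{equation}

\emph{Step 2: escape from large states.} Let
\begin{equation*}
\mathcal E=\Big\{\liminf_{k\to\infty}k^{-1}\log\|Y_k\|\ge\beta_1\Big\},\qquad M_1=2^{1/q}M_0 .
\end{equation*}
Fix $k$, and let $\nu$ be the first $j\ge0$ with $\|Y_{k+j}\|<M_0$. Since $\phi$ is non-increasing, \eqref{Eq:Drift} shows that
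\begin{equation*}
e^{q\beta_1(j\wedge\nu)}\phi\big(\|Y_{k+(j\wedge\nu)}\|\big),\qquad j\ge0,
\end{equation*}
is a non-negative supermartingale. It is almost surely bounded, so $\mathcal E$ holds on $\{\nu=\infty\}$. If $\|Y_k\|\ge M_1$, its initial value is at most $M_0^{-q}/2$, while its value at a finite $\nu$ is at least $M_0^{-q}$. Hence $\PP(\mathcal E\mid\F_{T_k})\ge1/2$ on $\{\|Y_k\|\ge M_1\}$.

\emph{Step 3: reaching large states.} We claim that $p_0=\inf_x\PP(Z^x\ge M_1)$ is positive. Take a linear functional $\ell$ of norm one with $\ell\hat b=0$, so that $d\ge|\ell|$. Fix $t\in[1,2]$ and put $U_u=\ell e^{\hat At}(y+\xi_u)$ for $u\le t$. Then $U_t=\ell\,\Pi X^x_t$. Changing the sign of $\ell$ if necessary, we may assume that $U_0\ge0$.

By Assumption \ref{Ass}, the drift of $U$ is bounded by $C$ and the rate of its quadratic variation lies in $[c,C]$, uniformly in $x$ and $t$. For $\theta>0$ let $\Xi=e^{\theta(U_t-U_0)}$. Comparison with exponential martingales gives
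\begin{equation*}
\E\,\Xi\ge e^{c\theta^2/2-2C\theta},\qquad\E\,\Xi^2\le e^{4C\theta^2+4C\theta}.
\end{equation*}
Choose $\theta$ so that the first bound is at least $2e^{\theta M_1}$. The Paley--Zygmund inequality then bounds $\PP(U_t\ge M_1)$ from below, uniformly in $x$ and $t$. Since $\PP(1\le T\le2)>0$, the claim follows.

\emph{Step 4: conclusion.} Steps 2 and 3 give $\PP(\mathcal E\mid\F_{T_k})\ge p_0/2$ for every $k$. By L\'evy's zero--one law, $\PP(\mathcal E)=1$.

Let $\xi^*_k$ be the variable $\xi^*$ for the uncontrolled diffusion restarted from $X_{T_k}$ at time $T_k$. By the Borel--Cantelli lemma, $\xi_k^*\le k$ for all large $k$. For $T_k\le t<T_{k+1}$, equations \eqref{Eq:NoDecay} and \eqref{Eq:Variation} give $\|\Pi X_t\|\ge c(\|Y_k\|-\xi_k^*)$. As $T_k/k\to1/\lambda$, we obtain $\liminf t^{-1}\log|X_t|\ge\lambda\beta_1$. Finally, let $\beta_1\uparrow\beta$.
\end{proof}

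\begin{proof}[Proof of Theorem \ref{Thm:Main}]
(i) Choose $\rho'>\rho$ such that $\lambda\le h(\rho')/4$ and no eigenvalue has real part in $(\rho,\rho']$. Take the quotient by the invariant subspace belonging to the eigenvalues with real part at most $\rho$. This gives a factor $(A',b')$ of dimension at least two. By Assumption \ref{Ass}(iii), the pair $(A'-\rho'I,b')$ is expanding, and its trace is $h(\rho')$.

By Proposition \ref{Prop:Existence}, this pair has an expanding factor that satisfies \eqref{Eq:Key} with $\beta=0$. Write that factor as $(\hat A-\rho'I,\hat b)$. Then $(\hat A,\hat b)$ is an expanding factor of $(A,b)$, and it satisfies \eqref{Eq:Key} with $\beta=\rho'\,\E T=\rho'/\lambda$. Now apply Proposition \ref{Prop:Verification}.

(ii) Let $A_\rho=A-\rho I$ and $\varepsilon>0$. Since $(A_\rho,b)$ is stabilizable, linear-quadratic theory \cite[Chapter 3]{KS} provides a positive definite solution $P$ of
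\begin{equation*}
A_\rho^\top P+PA_\rho-Pbb^\top P+\varepsilon I=0
\end{equation*}
such that $A_\rho-bb^\top P$ is stable. The eigenvalues of this stable matrix, together with their negatives, form the spectrum of
\begin{equation*}
\begin{pmatrix}A_\rho&-bb^\top\\-\varepsilon I&-A_\rho^\top\end{pmatrix}.
\end{equation*}
As $\varepsilon\to0$, that spectrum tends to the numbers $\pm(a_i-\rho)$. Hence
\begin{equation*}
b^\top Pb=\tr A_\rho-\tr(A_\rho-bb^\top P)\longrightarrow\sum_i\big(\re a_i-\rho+|\re a_i-\rho|\big)=2h(\rho).
\end{equation*}

Fix $\varepsilon$ with $b^\top Pb\le\lambda$. Put $K=b^\top P/(b^\top Pb)$ and $F(x)=x^\top Px$. An intervention at the state $x$ lowers $F$ by $(b^\top Px)^2/(b^\top Pb)$. The generator $\mathcal G$ of the controlled process therefore satisfies
\begin{align*}
\mathcal GF(x)&\le x^\top(A^\top P+PA)x-(b^\top Px)^2+C(1+|x|)\\
&=2\rho F(x)-\varepsilon|x|^2+C(1+|x|)\le(2\rho-c)F(x)+C .
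\end{align*}
It\^o's formula, localization and Fatou's lemma give $\E F(X_t)\le(F(x)+C/c)e^{2\rho t}$.
\end{proof}

\begin{corollary}
Let Assumption \ref{Ass} hold.
\begin{enumerate}[(i)]
\item Suppose that $L(x)\to\infty$ as $|x|\to\infty$, that $L(x)\le C(1+|x|^2)$, and that at least two eigenvalues have positive real part. If $\lambda>2h$, the ergodic problem has a finite value. If $\lambda<h/4$, then $J_t/t\to\infty$ almost surely under every policy.
\item Suppose that $c|x|^p\le L(x)\le C(1+|x|^p)$ with $1\le p\le2$, and that at least two eigenvalues have real part larger than $r/p$. If $\lambda>2h(r/p)$, the discounted problem has a finite value. If $\lambda<h(r/p)/4$, then $\int_0^\infty e^{-rt}dJ_t=\infty$ almost surely under every policy.
\end{enumerate}
\end{corollary}

\begin{proof}
The divergence follows from Theorem \ref{Thm:Main}(i), with $\rho=0$ and $\rho=r/p$ respectively. For finiteness use Theorem \ref{Thm:Main}(ii), with $\rho=0$ in the first case and with $\rho$ slightly smaller than $r/p$ in the second. Under that policy, the expected control cost per unit time is at most $\lambda\max(\gamma_u,\gamma_d)\,\E|KX_t|$.
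\end{proof}

\section{Note on asymptotics}

The bound $\lambda_c\le2h$ was obtained from a second moment, so one might expect the much weaker requirement \eqref{Eq:Stab} to allow a smaller constant. This is not so. For a large collection of fast oscillators, almost sure escape persists nearly up to the rate $2h$.

Identify $\R^{2m}$ with $\mathbb C^m$, and fix positive numbers $\nu_1,\nu_2,\dots$ that are linearly independent over the rationals. For $\omega>0$ let
\begin{equation}\label{Eq:Oscillators}
(Ax)_j=(1+i\omega\nu_j)x_j,\qquad b=m^{-1/2}(1,\dots,1).
\end{equation}
This pair is expanding, and $h=2m$.

\begin{proposition}\label{Prop:Sharp}
Let Assumption \ref{Ass} hold with the pair \eqref{Eq:Oscillators}, and let $0<\varepsilon<2$. If $m$ is large enough, and $\omega$ is large enough depending on $m$, then for $\lambda\le(2-\varepsilon)h$ the state grows exponentially, almost surely and under every policy. In particular, $\lambda_c\ge(2-\varepsilon)h$.
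\end{proposition}

\begin{proof}
By Remark \ref{Rem:Thinning} we may take $\lambda=(2-\varepsilon)2m$. We use the Euclidean norm. For a unit vector $x$, put
\begin{equation*}
\chi=m^{-1/2}\re\sum_{j=1}^mx_je^{i\omega\nu_jT},\qquad\text{so that}\qquad d(e^{AT}x)=e^T\sqrt{1-\chi^2}.
\end{equation*}

For every non-zero $k\in\mathbb Z^m$ we have $\E\exp(i\omega T\sum_jk_j\nu_j)\to0$ as $\omega\to\infty$. Each moment of $\chi$ therefore converges, uniformly in $x$, to the corresponding moment of $m^{-1/2}\sum_j|x_j|\cos\Theta_j$, where the $\Theta_j$ are independent uniform angles. This sum has second moment $1/(2m)$, and Khintchine's inequality bounds its higher moments. For large $\omega$, and with absolute constants $C$, we thus have
\begin{equation*}
\E\chi^2\le\frac1{2m}+\frac1{m^2},\qquad\E\chi^4\le\frac C{m^2},\qquad\PP(\chi^2>1/2)\le8\,\E\chi^6\le\frac C{m^3}.
\end{equation*}

Next, $1-\chi^2$ is the squared distance from $b$ to the real line through $e^{AT}x$. The first coordinate alone gives
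\begin{equation*}
1-\chi^2\ge m^{-1}\sin^2(\omega\nu_1T+\arg x_1),
\end{equation*}
with any choice of argument if $x_1=0$. For large $\omega$, the density of $\omega\nu_1T$ modulo $\pi$ is at most one. Hence $\E\log^2(1-\chi^2)\le C\log^2m$ for $m\ge2$.

We use $-\log(1-\chi^2)\le\chi^2+\chi^4$ on $\{\chi^2\le1/2\}$, and the Cauchy--Schwarz inequality on the complement. This yields
\begin{equation*}
\E\log d(e^{AT}x)=\frac1\lambda+\frac12\,\E\log(1-\chi^2)\ge\frac1{(4-2\varepsilon)m}-\frac1{4m}-\frac{C\log m}{m^{3/2}} .
\end{equation*}
The right-hand side is positive for large $m$, and Proposition \ref{Prop:Verification} applies.
\end{proof}

\section{Illustration: planar diffusions}

Let $n=2$, let Assumption \ref{Ass} hold, and suppose that both eigenvalues have positive real part. For $\kappa\in\R$, let $f_\kappa$ solve
\begin{equation*}
f''-(\tr A)f'+(\det A)f=0,\qquad f(0)=1,\quad f'(0)=\kappa,
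\end{equation*}
and set $\Gamma(\lambda)=\inf_\kappa\E\log|f_\kappa(T)|$. The part of the state that an intervention cannot change is now a scalar. Accordingly, the following criterion is of the same kind as the scalar control capacity in \cite{RanadeSahai}.

\begin{proposition}\label{Prop:Planar}
In this setting, if $\Gamma(\lambda)>0$, then $\liminf t^{-1}\log|X_t|\ge\lambda\Gamma(\lambda)$ almost surely under every policy. If $\Gamma(\lambda)<0$, then some linear policy is stabilizing.
\end{proposition}

\begin{proof}
Take a row vector $\ell\ne0$ with $\ell b=0$. Controllability gives $\ell Ab\ne0$. Thus $(\ell x,\ell Ax)$ are coordinates, and the control changes only the second of them. By the Cayley--Hamilton theorem, $\ell e^{At}x=(\ell x)f_\kappa(t)$ whenever $\ell Ax=\kappa\,\ell x$.

Let $\Gamma(\lambda)>0$. The quantity $\E\log|\ell e^{AT}x|$ is at least $\log|\ell x|+\Gamma(\lambda)$. By Lemma \ref{Lem:SmallBall}, it is also at least $\log|\ell Ax|-C$. For the norm $\|x\|=\max(|\ell x|,\varepsilon|\ell Ax|)$ we have $d(x)=|\ell x|$. Hence \eqref{Eq:Key} holds with $\beta=\Gamma(\lambda)$ when $\varepsilon$ is small, and Proposition \ref{Prop:Verification} applies.

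Let $\Gamma(\lambda)<0$, and choose $\kappa$ with $\E\log|f_\kappa(T)|<0$. For a small $p\in(0,1]$ we then have $\E|f_\kappa(T)|^p<1$ and $p\|A\|<\lambda$. At each signal, move the state to the line $\ell Ax=\kappa\,\ell x$. By \eqref{Eq:Variation},
\begin{equation*}
\E|\ell X_{T_{k+1}}|^p\le\E|f_\kappa(T)|^p\;\E|\ell X_{T_k}|^p+C,\qquad k\ge1 .
\end{equation*}
Hence $\E|X_{T_k}|^p$ is bounded, and \eqref{Eq:Variation} gives $\E\int_0^{T_k}|X_u|^p\,du\le Ck$. With $k=\lceil2\lambda t\rceil$,
\begin{equation*}
\frac1t\int_0^t\PP(|X_u|>M)\,du\le\PP(T_k<t)+\frac{Ck}{tM^p},
\end{equation*}
which implies \eqref{Eq:Stab}.
\end{proof}

Consider first a double eigenvalue $a>0$, so that $h=2a$. The functions $f_\kappa$ have the form $e^{at}(1-zt)$ with $z\in\R$. The expectation $\E\log|1-zT|$ is non-negative for $z\le0$. For $z>0$ it equals $-e^{-u}\operatorname{Ei}(u)$, where $u=\lambda/z$ and $\operatorname{Ei}$ is the exponential integral. Thus $\Gamma(\lambda)=a/\lambda-\max_{u>0}e^{-u}\operatorname{Ei}(u)$, and
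\begin{equation*}
\lambda_c=\frac{a}{\max_{u>0}e^{-u}\operatorname{Ei}(u)}\approx1.347\,a\approx0.674\,h .
\end{equation*}

Consider next two accounts with interest rates $a_1>a_2>0$ and random cash flows. Balances may have either sign, and money can be transferred between the accounts at signal times. Here $A=\operatorname{diag}(a_1,a_2)$ and $b=(1,-1)^\top$. We claim that
\begin{equation}\label{Eq:Half}
\lambda_c\ge\frac{a_1-a_2}2\qquad\text{and}\qquad\lim_{a_2\downarrow0}\lambda_c=\frac{a_1}2 .
\end{equation}

Put $\delta=a_1-a_2$. The functions $f_\kappa$ have the form $e^{a_2t}(v+we^{\delta t})$ with $v+w=1$. For $\lambda\le\delta/2$, Lemma \ref{Lem:TwoExp} applied to $|v|$ and $|w|$ gives $\Gamma(\lambda)\ge a_2/\lambda>0$. This proves the inequality in \eqref{Eq:Half}.

For the limit, fix $\lambda\in(a_1/2,a_1)$ and take $f(t)=e^{a_2t}(1-\varepsilon e^{\delta t})/(1-\varepsilon)$ with $0<\varepsilon<1$. With $\alpha=\lambda/\delta$,
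\begin{equation*}
\E\log|f(T)|=\frac{a_2}\lambda-\log(1-\varepsilon)+\alpha\varepsilon^\alpha\int_\varepsilon^\infty\frac{\log|1-z|}{z^{\alpha+1}}\,dz .
\end{equation*}
At $a_2=0$ we have $1/2<\alpha<1$, and so
\begin{equation*}
\alpha\int_0^\infty\frac{\log|1-z|}{z^{\alpha+1}}\,dz=\pi\cot(\pi\alpha)<0 .
\end{equation*}
Since $\varepsilon^\alpha$ dominates $\varepsilon$, the expectation is negative for some small $\varepsilon$. By continuity it stays negative for small $a_2>0$, and Proposition \ref{Prop:Planar} then gives $\lambda_c\le\lambda$. This proves \eqref{Eq:Half}.

In this example $\lambda_c/h\to1/2$, so the constant $1/4$ in Theorem \ref{Thm:Main} can be improved by at most a factor of two. We expect $1/2$ to be the optimal constant, but we have not proved this.

\end{document}
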